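# Optimal Robustified Learning for High-Dimensional Online Optimization with Memory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online optimization with memory costs, an agent chooses actions in $\mathbb R^d$ for $T$ steps and pays for changing them. An expert algorithm can protect a learned policy in the worst case, but this says nothing about how close the average cost is to the best possible. In this paper, we study how many simulated instances are needed to get close when the inputs are arbitrarily correlated. We propose anchor-tree learning (ATL). We prove that, for convex hitting costs and every $\ell_p$ memory cost, ATL comes within a factor $1+\epsilon$ of the optimal online policy using a number of simulations quasi-polynomial in *both* $d$ and $T$. For any $\lambda>1$, it also approaches the best average cost among policies that are $\lambda$-competitive against a given expert, while meeting that requirement on every input. Additionally, we show that a quasi-polynomial budget is necessary for $p=\infty$, even for a constant factor, and we determine the optimal ratio under polynomial budgets. Finally, we show that exponentially many simulations are needed without convexity.

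## I. Introduction

Energy scheduling, server provisioning and motion planning all call for irrevocable actions that respond to the current input without changing too quickly [1], [2]. The usual model charges a hitting cost for each action and a memory cost for the distance between consecutive actions.

The worst case of this model is well understood. For convex hitting costs in $\mathbb R^d$, the optimal competitive ratio is $\Theta(d)$ [3]–[5]. This is a weak guarantee in high dimension, which is a main reason to use machine learning (ML). Learned policies have no worst-case guarantee of their own, so they are combined with an expert algorithm. In particular, the expert-robustified learning (ERL) method of Li, Yang and Ren [1] projects each learned action onto a safe set. The result never costs more than $\lambda$ times the expert, up to an additive constant.

The aim of this approach is the lowest average cost compatible with the worst-case guarantee. Only the guarantee is proved in [1], while the average cost is evaluated by experiment. The missing half is difficult even with a perfect simulator of the inputs. Dynamic programming is exponential in $d$, and sampling a scenario tree is exponential in $T$.

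In this paper, we remove both exponentials for convex hitting costs and show how far such a result can go. We make no independence, stationarity or Markov assumption. Up to an arbitrarily small additive error, our results are as follows.

- **Optimal average cost.** For every $p\in[1,\infty]$, $\exp(\mathrm{polylog}(dT/\epsilon)/\epsilon^2)$ simulations give a $(1+\epsilon)$-approximation of the optimal online policy (Theorem IV.4).
- **Optimal robustification.** With a similar budget, ERL's projection applied to our policy is nearly optimal among all policies with the same worst-case guarantee (Theorem IV.5).
- **Polynomial budgets.** For $p=2$, $\mathrm{poly}(T)$ simulations give a nearly logarithmic ratio in any dimension (Theorem IV.3). For $p=\infty$ and large $d$, the optimal ratio with $d^a$ simulations is $\Theta(T^{1/\lceil a\rceil})$ for every non-integer $a>0$ (Corollary V.1).
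- **Limits.** For $p=\infty$ and $d=T$, a constant ratio needs $T^{\Omega(\log T/\log\log T)}$ simulations (Corollary V.1). Without convexity, ratio $1.1$ needs $2^{\Omega(T)}$ simulations in dimension $O(T^2)$ (Theorem V.2).

## II. Related Works

ML-augmented algorithms for memory costs include ERL [1] and the combiners of [6], [7]. They bound the cost in terms of an expert or a supplied ML policy. They do not show that a near-optimal policy can be obtained.

Minimizing the average cost is a multistage stochastic program. Nested sampling and stochastic approximation solve it with a number of samples exponential in $T$ [8]–[10]. Cutting-plane methods assume independent stages and have bounds exponential in $d$ [11]. Coester and Tudose [12] give polynomial-time algorithms for an explicit finite metric with i.i.d. or finite-state Markov requests. Discretizing our action set would give exponentially many points.

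The closest works are those of Zhang and Jaillet [13] and Cetin, Chen and Goldberg [14]. They allow general correlations and evaluate the iterates of a first-order method by recursive simulation, a device that we reuse. They reach *additive* error $\epsilon T$ with $\exp(\mathrm{poly}(1/\epsilon))$ samples per step. When the optimal total cost is of constant order, turning this into a relative guarantee takes exponentially many samples in $T$.

Several other ingredients have known origins. Our tree is a base-$M$ version of Fenwick's [15], and its depth–weight tradeoff is that of shallow-light trees [16]. Boosting a crude approximation to a near-exact one follows the spirit of preconditioning for flows [17]. The Euclidean analysis uses replace-one stability [18]. Our first lower bound draws on secret sharing [21] and the sum-check protocol [22]. The second hides rare states among common ones, as in [23].

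## III. Formulation for Average Cost

Let $\|\cdot\|$ be the $\ell_p$ norm, $1\le p\le\infty$. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, scaled to have diameter at most $1$, and fix $x_0\in\mathcal X$ and $T\ge2$. At step $t$, the agent sees a context $y_t$, chooses $x_t\in\mathcal X$, and pays
$$\mathrm{cost}_t(x)=f_t(x_t)+\|x_t-x_{t-1}\|,\qquad f_t=f(\cdot,y_t).$$
We write $\mathrm{cost}(x)=\sum_t\mathrm{cost}_t(x)$. Each $f_t$ is $L$-Lipschitz with values in $[0,L]$, where $L\ge2$. It is convex unless stated otherwise.

The instance $y_{1:T}$ is drawn from a distribution $\mathcal D$. To avoid measurability issues, we take its support to be finite; no bound depends on its size. A *policy* chooses $x_t$ from $y_{1:t}$ and its own randomness. We denote by $\mathrm{ON}$ the least expected cost of a policy that knows $\mathcal D$.

**Definition 1 (Learner).** A learner knows $\mathcal X$ and $f$, but accesses $\mathcal D$ only through a simulator. One call takes a prefix $y_{1:t}$ and returns an independent instance drawn from $\mathcal D$ conditioned on that prefix. On a prefix of probability zero, the answer is arbitrary. A learner is $(C,\delta)$-*approximate* if its expected cost is at most $C\cdot\mathrm{ON}+\delta$ for every $\mathcal D$.

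We count calls over the whole run and assume that explicit optimization problems are solved exactly. Throughout, $\epsilon,\delta\in(0,1]$.

**Definition 2 (Safe policy).** Fix a deterministic online expert $\pi$ with actions $x^\pi$, and fix $\lambda>1$ and $B>0$. Put
$$b_t=\lambda\sum_{s\le t}\mathrm{cost}_s(x^\pi)+B,\qquad U_t(x)=\sum_{s\le t}\mathrm{cost}_s(x)+\chi_t\|x_t-x_t^\pi\|,$$
where $\chi_t=1$ for $t<T$ and $\chi_T=0$. A sequence $x$ is *safe* if $U_t(x)\le b_t$ for all $t$. We denote by $\mathrm{ON}_{\lambda,B}$ the least expected cost of a policy that is always safe.

These are the constraints of ERL [1], with the reservation term dropped at the last step. They imply $\mathrm{cost}(x)\le\lambda\,\mathrm{cost}(x^\pi)+B$. They are also necessary for this guarantee when the expert is a black box. Indeed, suppose $U_t(x)>b_t$ for some $t<T$. The guarantee then fails if $f_{t+1}(x)=\|x-x_t^\pi\|$, all later hitting costs vanish, and the expert stays put.

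## IV. ATL: Anchor-Tree Learning

### A. A Primer on Nested Sampling

To choose $x_t$ by simulation, one samples futures and, in each of them, chooses $x_{t+1}$ by simulation. The recursion has depth $T$ because the memory costs link the actions in a path.

ATL has two steps. It first replaces the path by a shallow tree, which makes nested sampling affordable but distorts the cost. It then removes the distortion through a few rounds of training.

### B. Anchoring

Choose integers $M\ge2$ and $\ell\ge1$ with $M^\ell>T$. The *height* of $t\in\{1,\dots,T\}$ is the largest $h$ such that $M^h$ divides $t$. Its *anchor* $\mathrm{pa}(t)$ is obtained by setting its lowest nonzero base-$M$ digit to zero. This defines a tree on $\{0,\dots,T\}$ with root $0$ and depth at most $\ell$.

**Lemma IV.1.** *For any seminorm $|\cdot|$, weights $\Omega_1\ge\dots\ge\Omega_T\ge0$, and action sequences $x,x^1,\dots,x^J$,*
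$$\sum_t\Omega_t|x_t-x_{\mathrm{pa}(t)}|\le\ell(M-1)\sum_t\Omega_t|x_t-x_{t-1}|,\tag{1}$$
$$\sum_t\Omega_t\max_k|x^k_t-x^k_{t-1}|\le2\sum_t\Omega_t\max_k|x^k_t-x^k_{\mathrm{pa}(t)}|.\tag{2}$$

Let $\omega_{1:T}$ be any finitely supported process with a simulator. An *anchored objective* has the form
$$\mathbb E\sum_t g_t(x_t,x_{\mathrm{pa}(t)};\omega),$$
where $g_t$ may depend on all of $\omega$. We minimize it with the following policy, called ANCHOR.

At step $t$, draw $N\ge2$ continuations $\omega^1,\dots,\omega^N$ of $\omega_{1:t}$ and form
$$\hat Q_t(x,z)=\frac1N\sum_{i=1}^N\Big[g_t(x,z;\omega^i)+\sum_{c:\,\mathrm{pa}(c)=t}\hat V^i_c(x)\Big],\qquad\hat V_t(z)=\min_{x\in\mathcal X}\hat Q_t(x,z).$$
Here $\hat V_c^i$ is built by the same procedure from the prefix $\omega^i_{1:c}$, with fresh samples. Play a minimizer of $\hat Q_t(\cdot,x_{\mathrm{pa}(t)})$. When the $g_t$ are convex, this is one explicit convex program.

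Let $\bar Q_t=\mathbb E[\hat Q_t\mid\omega_{1:t}]$, and let $\Gamma_t=\mathbb E[(\bar Q_t-\hat Q_t)(x_t,x_{\mathrm{pa}(t)})]$ be the generalization gap at step $t$.

**Proposition IV.2.** *Suppose that each $g_t$ is bounded by $L'$ in absolute value and is $L'$-Lipschitz in each action. Then the objective value of ANCHOR exceeds the minimum over all policies by at most $\sum_t\Gamma_t$, and*
$$\Gamma_t=O\big(TL'\sqrt{d\ln N/N}\big).$$
*ANCHOR draws at most $2TN^\ell$ continuations. If each $g_t$ is determined by $\omega_{1:t}$, then $TN^{\ell-1}$ suffice.*

This already gives our results for polynomial budgets.

**Theorem IV.3.**

*(a) For every $p$ and every integer $\ell\ge1$, there is a $(2\ell T^{1/\ell},\delta)$-approximate learner that makes at most $T\big(d\log(2d)\,(TL/\delta)^{O(1)}\big)^{\ell-1}$ calls. The hitting costs need not be convex.*

*(b) For $p=2$ and every $\gamma\in(0,1]$, there is a learner that is $\big(O(\log T\cdot\log^\gamma(T/\delta)),\delta\big)$-approximate and makes $T^{O(1/\gamma)}$ calls, independently of $d$.*

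The proofs are in Appendices A and B.

### C. End-to-End Training

From now on, $M=2$ and $\ell=\lfloor\log_2T\rfloor+1$. We train $J$ policies $x^1,\dots,x^J$ and play their average. In each round, the memory cost is replaced by a linear lower bound, which no longer couples the actions. The tree only serves to stop these linearized problems from producing large moves.

**Splitting the norm.** Given $\epsilon_1\in(0,1]$, we fix linear maps $A_1,\dots,A_m$ such that the seminorms $|x|_i=\|A_ix\|$ satisfy
$$\|x\|\le\sum_{i=1}^m|x|_i\le(1+\epsilon_1)\|x\|.\tag{3}$$
For $p\ge2$, take $m=1$ and $A_1=I$. For $p<2$, the space $\ell_p^d$ embeds isometrically in $L_1$. Every $d$-dimensional subspace of $L_1$ embeds in $\ell_1^m$ with distortion $1+\epsilon_1$ for $m=O(d\log(2d)/\epsilon_1^2)$ [20]. We take the $A_i$ to be the scalar coordinates of this embedding.

**Choosing the linear bounds.** We use the following result of Orabona and Pál [19]. Suppose that a compact convex set $\mathcal Z$ carries a continuous function with values in $[0,\Delta]$ that is $1$-strongly convex for some norm. Then a deterministic rule chooses $z^k\in\mathcal Z$ from $v^1,\dots,v^{k-1}$ so that, for every sequence,
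$$\max_{z\in\mathcal Z}\sum_{k\le J}\langle z-z^k,v^k\rangle=O\Big(\sqrt{\Delta\textstyle\sum_k\|v^k\|_*^2}\Big).$$
We apply this to $[-1,1]$, to the simplex on $\{0,\dots,T\}$, and to the unit ball of the dual space $\ell_{p^*}^d$ for $p\ge2$. In each case, $\Delta=O(\ln(3dT))$. For the simplex, use entropy. For the ball, use $e^2\|z\|_s^2/(2(s-1))$ with $s=\max\{p^*,1+1/\ln(3d)\}$. Thus, for an absolute constant $c_1$, the regret is at most
$$W\max_k\|v^k\|_*,\qquad W=c_1\sqrt{J\ln(3dT)}.\tag{4}$$

For each $(t,i)$, run this rule on the dual unit ball with inputs $A_i(x_t^k-x_{t-1}^k)$, and call its outputs $z^k_{t,i}$. The linearized cost in round $k$ is
$$c_t^k(x)=f_t(x_t)+\sum_i\langle z^k_{t,i},A_i(x_t-x_{t-1})\rangle\le(1+\epsilon_1)\,\mathrm{cost}_t(x).$$

**Limiting the moves.** Define $e_{t,0}(x)=f_t(x_t)$ and $e_{t,i}(x)=|x_t-x_{\mathrm{pa}(t)}|_i$ for $i\ge1$. We keep their running maxima over rounds, starting from a small $\mu\in(0,1]$:
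$$\rho^0_{t,i}=\mu,\qquad\rho^k_{t,i}=\max\{\rho^{k-1}_{t,i},\,e_{t,i}(x^k)\}.$$
Values up to the running maximum are free. Larger values are charged by
$$\psi(s;\rho)=\int_0^s\max\{0,\ln(u/\rho)\}\,du.$$
Round $k$ applies ANCHOR to
$$\mathbb E\Big[\mathcal L_k(x)+6W\sum_t\Omega_t\sum_{i=0}^m\psi\big(e_{t,i}(x);\rho^{k-1}_{t,i}\big)\Big].\tag{5}$$
For now, $\mathcal L_k=\sum_tc_t^k$ and $\Omega_t=1$. The objective is anchored because $\mathcal L_k$ is a sum of functions of single actions.

**Algorithm 1: Anchor-Tree Learning (ATL).** For $t=1,\dots,T$:

1. Receive the context $y_t$.
2. For $k=1,\dots,J$, obtain $x_t^k$ from ANCHOR applied to (5). To evaluate (5) on a simulated instance, run rounds $1,\dots,k-1$ along that instance.
3. Output $\bar x_t=\frac1J\sum_kx_t^k$.

**Theorem IV.4.** *Let $Z=dTL/(\epsilon\delta)$. For every $p\in[1,\infty]$, ATL with suitable parameters is $(1+\epsilon,\delta)$-approximate and makes*
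$$\exp\big(O(\epsilon^{-2}\log^7Z)\big)$$
*calls. The implied constant is absolute.*

The proof is in Appendix C. The regret of the linear bounds is about $\sqrt J$ times the sum of the running maxima. The penalty $\psi$ charges this sum to the anchored movement of the optimal policy, at the loss of a logarithm. By (1), that movement is at most $\ell$ times the true movement. Polylogarithmically many rounds therefore suffice.

### D. Expert Robustification

To compete with the best safe policy, training must account for the constraints. Let $\kappa=\lambda/(\lambda-1)$ and $K=2\kappa/\epsilon$. Define the linearized relative violations
$$r_j^k(x)=\frac{\sum_{t\le j}c_t^k(x)+\chi_j\|x_j-x_j^\pi\|}{b_j}-1\quad(1\le j\le T),\qquad r_0^k=0.$$
On each complete instance, run the rule (4) on the simplex with inputs $r^k(x^k)$, and call its outputs $\eta^k$. In (5), we now use
$$\mathcal L_k(x)=\sum_tc_t^k(x)+Kb_T\langle\eta^k,r^k(x)\rangle,\qquad\Omega_t=1+\frac{Kb_T}{b_t}.\tag{6}$$
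These weights depend on the future. This is allowed, since ANCHOR evaluates them only on complete simulated instances. Setting $K=0$ recovers Section IV-C.

At step $t$, we propose $\tilde x_t=(1-\epsilon/2)\bar x_t+(\epsilon/2)x_t^\pi$. We then apply ERL's projection: given the actions actually played so far, play the nearest action that satisfies $U_t\le b_t$.

**Theorem IV.5.** *For every $p$, every expert $\pi$, and all $\lambda>1$ and $B>0$, the robustified policy $x$ satisfies*
$$\mathrm{cost}(x)\le\lambda\,\mathrm{cost}(x^\pi)+B$$
*on every input, even if the simulator is wrong. If the simulator is correct, then*
$$\mathbb E\,\mathrm{cost}(x)\le\mathrm{ON}_{\lambda,B}+\epsilon\,\mathbb E\big[\lambda\,\mathrm{cost}(x^\pi)+B\big].$$
*It makes $\exp(O(\kappa^2\epsilon^{-4}\log^9Z'))$ calls, where $Z'=dTL\lambda\kappa/(\epsilon\min\{1,B\})$.*

The proof is also in Appendix C. The error is an $\epsilon$ fraction of the robustness budget. If the expert is strictly $C$-competitive, the error is at most $\epsilon\lambda C\cdot\mathrm{ON}+\epsilon B$.

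## V. Limits of Learning

The next results apply to every learner, regardless of its computing power. They are proved in Appendices D and E.

**Theorem V.1.** *There is an absolute constant $c>0$ with the following property. Let $p=\infty$, $L=2$, $d\ge2$, and $T=M^\ell$ with integers $M\ge2$ and $\ell\ge1$. Suppose that*
$$(S+1)T<\Big(\frac{cd}{\ell^3\ln d}\Big)^{\ell}.$$
*Then there are an action set and convex hitting costs for which every learner making at most $S$ calls has expected cost at least $M/(2\ell)-1$ on some distribution with $\mathrm{ON}\le\ell$.*

**Corollary V.1.** *Let $p=\infty$, $L=2$ and $\delta=1$.*

*(a) Fix a non-integer $a>0$, and let $d$ be at least a sufficiently large power of $T$. The optimal ratio with $d^a$ calls is $\Theta(T^{1/\lceil a\rceil})$. The power and the implied constants depend only on $a$.*

*(b) For $d=T$, a ratio of $o(\log T/\log\log T)$ requires $T^{\Omega(\log T/\log\log T)}$ calls.*

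For (a), combine Theorems IV.3(a) and V.1 with $\ell=\lceil a\rceil$. For (b), take $M=\ell^3$ with the largest $\ell$ such that $M^\ell\le T$. In both cases, pad the horizon with zero-cost steps.

Thus Theorem IV.4 cannot be made polynomial for all $p$. It also cannot be derived by treating $\mathcal X$ as a general metric space, because it fails without convexity.

**Theorem V.2.** *For every sufficiently large even $T$, there is a problem with $p=\infty$, $d=O(T^2)$, $L=3$ and non-convex hitting costs for which every $(1.1,0.01)$-approximate learner needs at least $2^{T/2-1}$ calls.*

## VI. Conclusion

We have shown that, for convex hitting costs, the optimal average cost can be approached with a number of simulations quasi-polynomial in dimension and horizon. This remains true under a hard worst-case guarantee. For $p=\infty$, a quasi-polynomial budget is necessary, and convexity cannot be dropped.

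The results require a conditional simulator, and the exponents in Theorems IV.4 and IV.5 are too large for direct use. We leave open whether polynomially many simulations give ratio $1+\epsilon$ for a fixed finite $p$. We also leave open the multi-step memory costs of [1].

## Appendix

### A. Proof of Lemma IV.1 and Proposition IV.2

**Lemma IV.1.** We have $\Omega_t|x_t-x_{\mathrm{pa}(t)}|\le\sum_{\mathrm{pa}(t)<s\le t}\Omega_s|x_s-x_{s-1}|$. A fixed $s$ lies in $(\mathrm{pa}(t),t]$ for at most $M-1$ nodes $t$ of each height. This proves (1).

The subtree of a node $t$ of height $h$ is the interval $[t,t+M^h)$, truncated at $T$. Hence the edge above $t$ lies on the tree path from $s-1$ to $s$ only for $s=t$ and $s=t+M^h$. Both have $\Omega_s\le\Omega_t$. The triangle inequality along these paths proves (2).

**Value of ANCHOR.** Let $\hat V_c$ be the function built at step $c$ of the real run. Given $\omega_{1:t}$, the real future and the later samples have the same law as a simulated copy. They are also conditionally independent of all actions up to step $t$. Therefore
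$$\mathbb E\hat V_t(x_{\mathrm{pa}(t)})+\Gamma_t=\mathbb E\bar Q_t(x_t,x_{\mathrm{pa}(t)})=\mathbb Eg_t(x_t,x_{\mathrm{pa}(t)};\omega)+\sum_{\mathrm{pa}(c)=t}\mathbb E\hat V_c(x_t).$$
Summing over $t$ shows that the value of ANCHOR is $V_0+\sum_t\Gamma_t$, where $V_0=\sum_{\mathrm{pa}(c)=0}\mathbb E\hat V_c(x_0)$.

Now run any policy $x'$ with independent randomness. Then
$$\mathbb E\hat V_t(x'_{\mathrm{pa}(t)})\le\mathbb E\hat Q_t(x'_t,x'_{\mathrm{pa}(t)})=\mathbb E\bar Q_t(x'_t,x'_{\mathrm{pa}(t)}).$$
The same summation shows that the value of $x'$ is at least $V_0$.

**Generalization gap.** Each $\hat V_c$ is $L'$-Lipschitz, being a minimum of $L'$-Lipschitz functions. Given $\omega_{1:t}$, the $N$ terms of $\hat Q_t$ are thus i.i.d., bounded by $TL'$, and $TL'$-Lipschitz in each argument. The set $\mathcal X$ has an $N^{-1/2}$-net of size at most $(3\sqrt N)^d$. Hoeffding's maximal inequality over pairs of net points gives
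$$\Gamma_t\le TL'\sqrt{4d\ln(3\sqrt N)/N}+4TL'/\sqrt N.$$

**Number of draws.** Let $n_h$ be the largest number of draws at a node of height $h$, including recursive ones. A node has at most $M-1$ children of each smaller height, so $n_h\le N(1+(M-1)\sum_{i<h}n_i)$. This gives $n_h\le N(MN)^h$. At most $T/M^h$ nodes have height $h$, and $h\le\ell-1$, so the total is at most $2TN^\ell$.

If $g_t$ is determined by $\omega_{1:t}$, nodes of height $0$ need no samples. Then $n_h\le N(MN)^{h-1}$ for $h\ge1$, and the total is at most $TN^{\ell-1}$. ∎

### B. Proof of Theorem IV.3

**Part (a).** Take $M=\lfloor T^{1/\ell}\rfloor+1$ and $g_t(x,z)=f_t(x)+2\|x-z\|$. By Lemma IV.1,
$$\mathrm{cost}(x)\le\sum_tg_t(x_t,x_{\mathrm{pa}(t)})\le2\ell T^{1/\ell}\,\mathrm{cost}(x).$$
Apply Proposition IV.2 with $N=d\log(2d)(TL/\delta)^{O(1)}$, so that $\sum_t\Gamma_t\le\delta$.

**Part (b).** Let $\mu=\delta/T$, $\Lambda=\ln(1+1/\mu)$, and $H(s)=\Lambda^{-1}\int_0^s\ln(1+u/\mu)\,du$. Take
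$$g_t(x,z)=f_t(x)+3\|x-z\|+H(\|x-z\|).$$
On $[0,1]$, we have $0\le H'\le1$ and $H'(s)/s\ge H''(s)=1/(\Lambda(s+\mu))$. So $g_t(\cdot,z)$ is $1/(\Lambda(R+\mu))$-strongly convex within distance $R$ of $z$.

Each $\hat V_c$ is convex and $4$-Lipschitz. Hence each random term $F^i=\sum_c\hat V_c^i$ of $\hat Q_t$ is convex and $L_1$-Lipschitz, where $L_1=4\ell M$.

Condition on $\omega_{1:t}$ and $z=x_{\mathrm{pa}(t)}$. Let $x'$ be the minimizer obtained when $F^1$ is replaced by an independent copy, and let $R=\max\{\|x_t-z\|,\|x'-z\|\}$. Adding the strong-convexity inequalities at the two minimizers gives
$$\|x_t-x'\|\le2L_1\Lambda(R+\mu)/N.$$
The point $x'$ has the law of $x_t$ and is independent of $F^1$. By symmetry among the samples, for $N=\lceil4L_1^2\Lambda\rceil$,
$$\Gamma_t=\mathbb E[F^1(x')-F^1(x_t)]\le\mathbb E\|x_t-x_{\mathrm{pa}(t)}\|+\mu.$$
Lemma IV.1 and Proposition IV.2 now give
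$$\mathbb E\,\mathrm{cost}(x)\le\mathbb E\sum_t\big(g_t(x_t,x_{\mathrm{pa}(t)})-\|x_t-x_{\mathrm{pa}(t)}\|\big)\le4\ell M\cdot\mathrm{ON}+\delta.$$
Choose $M=\lceil\Lambda^\gamma\rceil\ge2$ and $\ell=\lfloor\log_MT\rfloor+1$. Then $N\le M^{O(1/\gamma)}$ and $M^{\ell-1}\le T$, so $TN^{\ell-1}=T^{O(1/\gamma)}$. ∎

### C. Proof of Theorems IV.4 and IV.5

We analyze (5)–(6) for any $K\ge0$. Define
$$\mathrm{viol}(x)=\max\Big\{0,\max_j\frac{U_j(x)}{b_j}-1\Big\},\qquad\Phi(x)=\mathrm{cost}(x)+Kb_T\,\mathrm{viol}(x).$$
Let $R=\sum_t\Omega_t\sum_{i=0}^m\rho^J_{t,i}$ and $\Lambda=\ln(L/\mu)$. The weights $\Omega_t$ are nonincreasing and at most $\Omega_{\max}=1+K(1+2\lambda LT/B)$.

**Step 1: Implementing the rounds.** In round $k$, let $\omega_t$ consist of $y_t$ and all simulator answers received at step $t$ by earlier rounds. This process is finitely supported and determines every coefficient of (5). To simulate it from a prefix, call the original simulator once and continue the earlier rounds along the returned instance.

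Let $\nu_k$ be the largest number of calls needed to run $k$ rounds along one instance. Then $\nu_k\le\nu_{k-1}+2TN^\ell(1+\nu_{k-1})$, and hence
$$\nu_J\le(1+2TN^\ell)^J.\tag{7}$$
By Proposition IV.2, we can choose $N$ so that each $x^k$ minimizes (5) over all policies to within $\zeta$, where
$$\sqrt\zeta\,\big(1+3WL^2T(m+1)\Omega_{\max}/\mu\big)=\mu.\tag{8}$$

**Step 2: Regret of the linear bounds.** Fix an instance and all samples. Let $G_t=\sum_{i\ge1}\max_k|x_t^k-x_{t-1}^k|_i$. By convexity, (3) and (4),
$$J\,\mathrm{cost}_t(\bar x)\le\sum_kc_t^k(x^k)+WG_t.$$
Since $b_t$ is nondecreasing, it follows that
$$J\,\mathrm{viol}(\bar x)\le\max_{0\le j\le T}\sum_kr_j^k(x^k)+W\sum_t\frac{G_t}{b_t}.$$
We also have $\|x_j^k-x_j^\pi\|\le\sum_{t\le j}G_t+b_j$, so
$$|r_j^k(x^k)|\le2+\sum_t\frac{\rho^J_{t,0}+2G_t}{b_t}.$$
By (2), $\sum_t\Omega_tG_t\le2\sum_t\Omega_t\sum_{i\ge1}\rho^J_{t,i}\le2R$. The same bound gives $Kb_T|r_j^k(x^k)|\le2Kb_T+4R$. Applying (4) on the simplex and adding the terms, we obtain
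$$J\Phi(\bar x)\le\sum_k\mathcal L_k(x^k)+6WR+2WKb_T.\tag{9}$$

**Step 3: Paying for the running maxima.** Let $x^*$ be any deterministic policy, and let $\theta=\sqrt\zeta$. Then $x^\theta=(1-\theta)x^k+\theta x^*$ is also a policy, so its value in (5) is at least that of $x^k$ minus $\zeta$.

Each $e=e_{t,i}$ is convex with values in $[0,L]$. The function $\psi=\psi(\cdot;\rho^{k-1}_{t,i})$ is nondecreasing and has a $1/\mu$-Lipschitz derivative. Its derivative at $e(x^k)$ is $a^k_{t,i}=\ln(\rho^k_{t,i}/\rho^{k-1}_{t,i})$. Therefore
$$\psi(e(x^\theta))\le\psi(e(x^k))+\theta a^k_{t,i}\big(e(x^*)-e(x^k)\big)+\frac{\theta^2L^2}{2\mu}.$$
Use this and the convexity of $\mathcal L_k$, divide by $\theta$, and apply (8):
$$\mathbb E\Big[\mathcal L_k(x^k)+6W\sum_{t,i}\Omega_ta^k_{t,i}e_{t,i}(x^k)\Big]\le\mathbb E\Big[\mathcal L_k(x^*)+6W\sum_{t,i}\Omega_ta^k_{t,i}e_{t,i}(x^*)\Big]+\mu.\tag{10}$$

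Both penalty terms telescope over $k$, because
$$a^k_{t,i}\,e_{t,i}(x^k)=\rho^k_{t,i}\ln\frac{\rho^k_{t,i}}{\rho^{k-1}_{t,i}}\ge\rho^k_{t,i}-\rho^{k-1}_{t,i},\qquad\sum_ka^k_{t,i}\le\Lambda.$$
By (1) and (3), $\sum_{t,i}\Omega_te_{t,i}(x^*)\le2\ell\sum_t\Omega_t\mathrm{cost}_t(x^*)$. Sum (10) over $k$ and substitute in (9). The terms $6WR$ cancel, leaving
$$\mathbb E\Phi(\bar x)\le\frac1J\sum_k\mathbb E\mathcal L_k(x^*)+\mu+\frac WJ\,\mathbb E\Big[12\ell\Lambda\sum_t\Omega_t\mathrm{cost}_t(x^*)+2Kb_T+6\mu(m+1)\sum_t\Omega_t\Big].\tag{11}$$

**Step 4: Theorem IV.4.** Take $K=0$, $\epsilon_1=\epsilon/2$ and $\mu=\delta/(7T(m+1))$. Choose $J=O(\epsilon^{-2}\log^5Z)$ so that $W/J\le\epsilon/(24\ell\Lambda)$. Let $x^*$ attain $\mathrm{ON}$. Since $\mathcal L_k(x^*)\le(1+\epsilon_1)\mathrm{cost}(x^*)$, inequality (11) gives
$$\mathbb E\,\mathrm{cost}(\bar x)\le(1+\epsilon)\mathrm{ON}+\delta.$$

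In (5), drop the terms that do not depend on $x$, and write the linear terms in the variables $x_t-x_0$. Then $L'$, $1/\zeta$ and hence $N$ are all $Z^{O(1)}$. By (7), the number of calls is $\exp(O(J\log^2Z))$.

**Step 5: Theorem IV.5.** Let $x^*$ attain $\mathrm{ON}_{\lambda,B}$; by convexity, it can be taken deterministic. Since $x^*$ is safe, $r_j^k(x^*)\le\epsilon_1$. As $K\ge1$, we get
$$\mathcal L_k(x^*)\le\mathrm{cost}(x^*)+2K\epsilon_1b_T,\qquad\Omega_t\le2Kb_T/b_t.$$
Summation by parts gives
$$\sum_t\frac{\mathrm{cost}_t(x^*)}{b_t}\le1+\sum_{t<T}\Big(1-\frac{b_t}{b_{t+1}}\Big)\le\Lambda':=1+\ln\Big(1+\frac{2\lambda LT}B\Big).$$

Take $\epsilon_1=\epsilon/(16K)$ and $\mu=\min\{1,\epsilon B/8\}/(T(m+1))$. The bracket in (11) is then at most $Kb_T(24\ell\Lambda\Lambda'+4)$. Choose $J=O(\kappa^2\epsilon^{-4}\log^7Z')$ so that $W/J$ times this quantity is at most $\epsilon b_T/4$. Then
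$$\mathbb E\Phi(\bar x)\le\mathrm{ON}_{\lambda,B}+\tfrac\epsilon2\,\mathbb Eb_T.\tag{12}$$
The call bound follows from (7), as in Step 4.

As shown in [1], the projection is always feasible. If $U_{t-1}\le b_{t-1}$, then playing $x_t^\pi$ gives $U_t\le U_{t-1}+\mathrm{cost}_t(x^\pi)\le b_t$. Hence the played sequence $x$ is safe on every input.

Finally, convexity and $U_j(x^\pi)\le b_j/\lambda$ give
$$U_j(\tilde x)\le b_j\big(1+\mathrm{viol}(\bar x)-1/K\big).$$
If $K\,\mathrm{viol}(\bar x)\le1$, then $\tilde x$ is safe and the projection changes nothing, so $\mathrm{cost}(x)\le\mathrm{cost}(\bar x)+\epsilon b_T/2$. Otherwise, $\mathrm{cost}(x)\le b_T\le Kb_T\,\mathrm{viol}(\bar x)$. In both cases $\mathrm{cost}(x)\le\Phi(\bar x)+\epsilon b_T/2$, and (12) completes the proof. ∎

### D. Proof of Theorem V.1

**A code.** The hypothesis implies $d/(\ell^3\ln d)>1/c$. Choose a prime $q\in[6\ell,12\ell]$ and set
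$$n+1=\Big\lfloor\frac d{\ell q}\Big\rfloor,\qquad k=\Big\lfloor\frac n{4q\ln q}\Big\rfloor,\qquad r+1=\Big\lfloor\frac{k\ln q}{2\ln d}\Big\rfloor.$$
For small enough $c$, we have $r\ge cd/(\ell^3\ln d)$. There exist $g_0,\dots,g_n\in\mathbb F_q^k$ with two properties:

- (i) Any $r+1$ of them are linearly independent.
- (ii) Each $w\ne0$ satisfies $\langle g_a,w\rangle=0$ for at most $2n/q$ indices $a\in[n]=\{1,\dots,n\}$.

Indeed, uniformly random vectors violate (i) with probability at most $d^{r+1}q^{-k}\le q^{-k/2}$. By a Chernoff bound, they violate (ii) with probability at most $q^ke^{-n/(3q)}\le e^{-n/(12q)}$. Both probabilities are below $1/2$.

**A hidden table.** Attach a vector $w_\nu\in\mathbb F_q^k$ to every word $\nu$ over $[n]$ of length less than $\ell$. Define labels $s_{\nu a}=\langle g_a,w_\nu\rangle$, and require $\langle g_0,w_\nu\rangle=s_\nu$ for nonempty $\nu$. Such tables form a linear space, and we draw one uniformly. We call words of length $\ell$ *leaves*.

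*Claim.* For any set of fewer than $r^\ell$ leaves, some table has $w_\emptyset\ne0$ and label zero on all of these leaves.

We prove by induction on $h$ that a word $h$ levels above the leaves can be given any label while fewer than $r^h$ marked leaves below it get label zero. For the empty word, its label means $\langle g_0,w_\emptyset\rangle$. The case $h=0$ is trivial. For $h\ge1$, fewer than $r$ children have at least $r^{h-1}$ marked leaves below them. By (i), choose $w_\nu$ so that $\nu$ has the required label and these children have label zero. Fill their subtrees with zeros, and apply induction to the other children. Giving the empty word label $1$ proves the claim.

**The instance.** For $w\in\mathbb F_q^k$, let $E(w)$ be the $(n+1)\times q$ matrix with entries $E(w)(a,s)=\mathbf 1[\langle g_a,w\rangle=s]$. Let $\mathcal P$ be the convex hull of these matrices. An action is $x=(M^{1-j}u^j)_{j=1}^\ell$ with each $u^j\in\mathcal P$. The action set has diameter at most $1$ and fits in $\mathbb R^d$. The point $x_0$ is arbitrary.

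For $1\le j\le\ell$, split time into $M^j$ equal *level-$j$ blocks*. At the start of each such block, redraw a coin $a_j$ uniformly from $[n]$. The context consists of the current coins and the leaf label $s=s_{a_1\cdots a_\ell}$. The hitting cost is twice the distance to the convex set of actions satisfying
$$u^{j+1}(0,\cdot)=u^j(a_j,\cdot)\quad(j<\ell),\qquad u^\ell(a_\ell,s)=1.\tag{13}$$

Each table defines a distribution. A policy that knows the table plays $u^j=E(w_{a_1\cdots a_{j-1}})$, which satisfies (13). It changes $u^j$ at most $M^{j-1}$ times, at cost at most $M^{1-j}$ each. Hence $\mathrm{ON}\le\ell$.

The simulator keeps the coins of the submitted prefix, draws the remaining coins, and fills in the true labels. The learner thus sees at most $(S+1)T<r^\ell$ leaf labels. We may assume that it always satisfies (13), since projecting its actions onto these sets does not increase its total cost.

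**The learner's cost.** Let $C$ be its expected cost, averaged also over the table. For a level-$j$ block $I$ starting at step $\tau$, define
$$Y(I)=\max_{t\in I}u_t^j(a_j,s_{a_1\cdots a_j}),\qquad Y^-(I)=u^j_{\tau-1}(a_j,s_{a_1\cdots a_j}),$$
using the coins of $I$. The difference $Y(I)-Y^-(I)$ is at most $M^{j-1}$ times the movement during $I$. Let $Y_j$ and $Y_j^-$ be the expectations of these quantities, averaged over the $M^j$ blocks. Then
$$Y_\ell=1,\qquad Y_j\le Y_j^-+C/M.$$

Let $j=1$, and condition on the learner's view before step $\tau$. The table is uniform among those consistent with the revealed labels. Its law is therefore invariant under adding multiples of a table given by the claim. By (ii), $s_a$ is uniform for all but a $2/q$ fraction of the values $a$. The coin $a_1$ is fresh, and each row of $u^1_{\tau-1}$ sums to one. Hence $Y_1^-\le3/q$.

Let $j\ge2$, and suppose that $I$ is not the first block inside its level-$(j-1)$ block $I'$. Condition on the table and on the past. Write $u^j_{\tau-1}=\sum_w\alpha_wE(w)$ as a convex combination, and let $w^\circ=w_{a_1\cdots a_{j-1}}$. By (ii) and (13), the conditional mean of $Y^-(I)$ is at most
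$$\alpha_{w^\circ}+\frac2q\le u^j_{\tau-1}(0,s_{a_1\cdots a_{j-1}})+\frac2q\le Y(I')+\frac2q.$$
The first blocks form a $1/M$ fraction of all level-$j$ blocks, so $Y_j^-\le Y_{j-1}+2/q+1/M$.

Summing over the levels gives $1\le3\ell/q+\ell(1+C)/M$. Since $q\ge6\ell$, we obtain $C\ge M/(2\ell)-1$. Some table attains at least this average. ∎

### E. Proof of Theorem V.2

Let $n=T-2$, $D=n/2$, $\gamma=1/16$ and $A=\lceil2\gamma^{-D}\ln n\rceil$. Join the initial point to the roots of two complete $A$-ary trees of height $n$, using unit edges throughout. A tree with $P$ leaves embeds isometrically in $\ell_\infty^{O(\log P)}$ [24]. We thus obtain an embedding with $d=O(T^2)$, and take $\mathcal X$ to be its convex hull. We divide all distances and costs by $2n+2$ at the end.

**Hidden types.** Let $a_1,\dots,a_n$ be independent coins, each uniform on $2^T$ values. Every node at depth $t$ of either tree has a *type* in $\{0,\dots,D\}$ for every value of $a_{1:t}$. One root, chosen at random, has type $0$, and the other has type $D$.

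Suppose that the parent of a depth-$t$ node has type $i$ under $a_{1:t-1}$. Independently for each such node and each $a_{1:t-1}$, exactly one of the following occurs.

- With probability $\gamma^{D-i}$, the node is *good*. Under each $a_t$, its type is $\max\{0,i-\beta\}$, where $\beta$ is a bit attached to this node and to $a_{1:t}$.
- With probability $(1-\gamma)\gamma^{D-j}$, for $i<j\le D$, its type is $j$ under every $a_t$.

The bits are defined for all nodes and coin prefixes, and are independent with mean $\gamma$. We draw this table once, and each table defines a distribution.

**The instance.** At step $t+1$, for $0\le t\le n$, the allowed nodes are those of depth $t$. At the last step, they are again those of depth $n$. The coin $a_t$ is revealed at step $t+2$. The last context also reveals the types of all depth-$n$ nodes under $a_{1:n}$.

The hitting cost is $\min_\sigma\{\mathrm{price}(\sigma)+2\|x-\sigma\|\}$ over the allowed nodes $\sigma$. The price is the type at the last step, and zero before. Moving each action to the minimizing node does not increase the total cost, so we may assume that the learner plays allowed nodes. The simulator works as in Appendix D, and each call reveals the final types for one coin sequence.

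A policy that knows the table starts from the root of type $0$ and picks good children. At each step, no good child exists with probability at most $n^{-2}$. Hence $\mathrm{ON}\le n+2$ on average over tables.

**The roots are indistinguishable.** Fix a node $h$ levels above the bottom, a coin prefix for it, and a set $\mathcal S$ of coin suffixes. Let $P_i(\mathcal S)$ be the joint law of the types of its bottom descendants under these suffixes, given that its own type is $i$. We claim that
$$P_i(\mathcal S)=P_{i+1}(\mathcal S)\quad\text{whenever }0\le i<D\text{ and }|\mathcal S|<2^{h-i}.$$

For $h=0$, the set $\mathcal S$ is empty. For $h\ge1$, split $\mathcal S$ into sets $\mathcal S_a$ according to the first coin. By induction, $P_{\max\{0,i-1\}}(\mathcal S_a)=P_i(\mathcal S_a)$ for every $a$. Also $P_i(\mathcal S_a)=P_{i+1}(\mathcal S_a)$ for all $a$ except possibly one value $a^\circ$, since at most one $\mathcal S_a$ has $2^{h-1-i}$ or more elements.

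The children are i.i.d., so consider one of them. Given its types, the data for different first coins are independent. Each type $j>i+1$ has the same probability under both parent types. In the remaining case, all that matters is whether its type under $a^\circ$ is at most $i$ or equal to $i+1$. Under both parent types, these events have probabilities $\gamma^{D-i}$ and $(1-\gamma)\gamma^{D-i-1}$. This proves the claim.

A learner making fewer than $2^{T/2-1}$ calls sees at most $2^{n-D}$ coin sequences. The probability of any transcript depends on the root types only through the law of the data on the sequences it contains. By the claim for $i=0,\dots,D-1$, the learner's whole view is independent of which root has type $0$. The root above its final position therefore has expected type $D/2$.

**The learner's cost.** Suppose that the learner traverses $u$ edges toward the initial point, so that its movement is $n+1+2u$. Let $\sigma_t$ be its position at step $t+1$. The path to its final position contains all but at most $u$ of $\sigma_1,\dots,\sigma_n$. Along that path, the type drops only at nodes whose bit is $1$, and then by at most one. Its final price is thus at least the root's type, minus $u$, minus the sum of the bits of $\sigma_1,\dots,\sigma_n$.

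The node $\sigma_t$ is chosen before $a_t$ is revealed. With probability at least $1-\gamma$, no sequence seen by then begins with $a_{1:t}$. In that case the bit of $\sigma_t$ is independent of the learner's view. Each of these bits therefore has mean at most $2\gamma$, and the expected cost is at least
$$n+1+\frac D2-2\gamma n=\frac{9n}8+1.$$
After scaling, the average over tables of $\mathbb E\,\mathrm{cost}-1.1\,\mathrm{ON}$ is at least $(0.025n-1.2)/(2n+2)$. This exceeds $0.01$ for large $n$, so the learner fails on some table. ∎
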